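# Joint Sparse Recovery by M-SBL with Few Snapshots: Convergence of EM and a Gap in the Rank Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple sparse Bayesian learning (M-SBL) is among the most accurate joint sparse recovery algorithms in experiments. Its classical exact recovery guarantee, however, requires the $k$ nonzero rows of the signal to be orthogonal, and hence at least $k$ snapshots. We prove two guarantees for the rank-defective case.

First, let the $m\times n$ sensing matrix be Gaussian, with $k+\varepsilon n\le m\le(1-\varepsilon)n$. Fix any signal whose pairwise row correlations are below a constant depending only on $\varepsilon$. With high probability, the noiseless expectation-maximization (EM) iteration of M-SBL converges linearly to this signal from a sufficiently large flat initialization. Thus $O_\varepsilon(\log k)$ snapshots of independent Gaussian sources suffice, whatever their powers.

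Second, let the sensing matrix be any matrix with restricted condition number $\kappa<\infty$ at an order $q\ge k$. Take $\mathrm{poly}(\kappa/\varepsilon)\log(en/q)$ snapshots of independent Gaussian sources. With high probability, every stationary point of the M-SBL cost either is accurate to the level of the regularization or has a rank proxy above $(1-\varepsilon)q$. For $k\le(1-3\varepsilon)q$, one extra term in the cost removes all spurious stationary points, and stable recovery takes polynomially many convex steps.

**Keywords:** compressed sensing, joint sparse recovery, multiple measurement vector problem, M-SBL, expectation-maximization, rank proxy, subspace method

## I. Introduction

In the multiple measurement vector (MMV) problem, we observe
$$Y=AX+E .$$
Here $A\in\mathbb R^{m\times n}$ is known, $E$ is noise, and $X\in\mathbb R^{n\times N}$ has $k$ nonzero rows. When $E=0$ and $\operatorname{rank}X=k$, MUSIC recovers $X$ from $m=k+1$ measurements [1]. With fewer than $k$ snapshots the signal is rank defective, and this guarantee is lost.

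Subspace-based greedy methods were designed for this case [2]–[4]. For Gaussian matrices, they have guarantees that improve with the rank [2], [5]. For deterministic matrices, the known guarantees require the restricted isometry constant to lie below a threshold. The threshold in [6], for instance, is of order $\sqrt{\operatorname{rank}X/k}$. The average-case analysis of the $l_1/l_2$ mixed norm uses $\delta_{k+1}<1/2$ [7]. In the related block-sparse model, state evolution shows that message passing with James–Stein shrinkage approaches $m=k$ for long blocks [8].

M-SBL [9] instead minimizes a nonconvex marginal likelihood. Wipf and Rao proved that, without noise, its only stable fixed point is the true solution if the nonzero rows of $X$ are *orthogonal*. Finite-snapshot analyses such as [10], [11] concern global optima over a constrained parameter set, with source powers in a bounded range. They do not tell us what an iteration finds.

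Ye, Kim and Bresler [12] asked where the performance of M-SBL comes from. They read its $\log\det$ term as a proxy for the rank of a partial sensing matrix, and from this they derived subspace-penalized sparse learning (SPL). They proved that their rank criterion identifies the support, and they argued that their iteration reaches a critical point. This left open whether either method finds the true signal in the rank-defective case.

We give two answers.

1. **EM avoids the spurious solutions (Theorem 3.1).** Let $A$ be Gaussian, let $E=0$, and fix any ratios $m/n<1$ and $k/m<1$. The original EM iteration, started from a large flat point, converges linearly to $X$ if the pairwise row correlations are below a constant. This constant does not depend on the dimension or on the row norms.

2. **The rank proxy separates accurate stationary points from spurious ones (Theorems 4.1 and 4.4).** This holds for independent isotropic row directions and *any* restricted isometry constant below one. The snapshot count is dimension free when $n=O(k)$. The result also applies to a regularized $\log\det$ form of SPL.

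To our knowledge, these are the first such guarantees for M-SBL with $N\ll k$ and $k/m$ close to one. They have limits. We do not reach $m=k+1$, and the constants are far too large to predict experiments. Theorem 3.1 concerns EM, not the square-root update used in [12]. We do not treat Schatten-$p$ penalties with $p>0$.

Several ideas are borrowed. Measuring the progress of EM by a Kullback–Leibler divergence goes back to [13]. Our decreasing reference level resembles the smoothing parameter of [14], although here it appears only in the analysis. The convex step in Section IV-C is the reweighting of [15].

### A. Notation

We write $\mathbf a_i$ for a column of $A$ and $\mathbf x^i$ for a row of $X$. The submatrices $A_I$ and $X^I$ collect the columns and rows indexed by $I$. Let $S=\operatorname{supp}X$, with $|S|=k\ge1$, and put
$$\beta_i=\|\mathbf x^i\|^2,\qquad \theta_i=\mathbf x^i/\|\mathbf x^i\|\quad(i\in S),\qquad \Omega=(\langle\theta_i,\theta_j\rangle)_{i,j\in S}.$$
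Thus $\Omega=\Theta\Theta^T$, where $\Theta$ has rows $\theta_i$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. We use the convex function
$$d(u)=u-1-\log u\ge0 .$$

If the rows of $\Theta_1$ and $\Theta_2$ have norms at most $a$ and $b$, Schur's inequality gives
$$\|W\circ(\Theta_1\Theta_2^T)\|\le ab\|W\|,\qquad\text{and so}\qquad\|W\circ(\Omega-I)\|\le2\|W\|.\tag{1}$$

## II. M-SBL: A Review

### A. Algorithm Description

We divide $X,Y,E$ by $\sqrt N$ once and for all. For $\gamma\ge0$, let $\Gamma=\operatorname{diag}(\gamma)$ and define
$$\Sigma=\lambda I+A\Gamma A^T,\quad Z=\Sigma^{-1}Y,\quad T=\operatorname{Tr}(Y^T\Sigma^{-1}Y),\quad h_i=\mathbf a_i^T\Sigma^{-1}\mathbf a_i,\quad \ell_i=\gamma_ih_i .$$
The M-SBL cost and estimate are
$$\mathcal L(\gamma)=T+\log\det\Sigma,\qquad \hat X=\Gamma A^TZ.\tag{2}$$
The EM iteration of [9] is
$$\gamma_i^+=\|\hat{\mathbf x}^i\|^2+\gamma_i(1-\ell_i).\tag{3}$$
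Its noiseless form has $\lambda=0$.

A *stationary point* is a Karush–Kuhn–Tucker point. For (2), this means
$$\|Z^T\mathbf a_i\|^2\le h_i\ \text{ for all } i,\quad\text{with equality if }\gamma_i>0.\tag{4}$$

### B. Role of the Rank Proxy

Following the interpretation in [12], we measure the size of a model by
$$R=\sum_i\ell_i=\operatorname{Tr}(A\Gamma A^T\Sigma^{-1}).$$
This is the derivative of the $\log\det$ term under scaling of $\gamma$. It tends to $\operatorname{rank}(A\Gamma^{1/2})$ as $\lambda\to0$. At a stationary point, (4) gives
$$R=T-\lambda\|Z\|_F^2\le T.\tag{5}$$

We will also use the following comparison. If $A_I$ has full column rank and $\Sigma\preceq \mu I+A_I\Gamma_IA_I^T$, then
$$A_I^T\Sigma^{-1}A_I\succeq\big(\Gamma_I+\mu(A_I^TA_I)^{-1}\big)^{-1}.\tag{6}$$
This follows from the matrix inversion lemma. The statement also holds with both inequalities reversed.

## III. Exact Recovery by the EM Iteration

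In this section $E=0$ and $\lambda=0$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $\nu,c,C>0$ with the following property. Let $k+\varepsilon n\le m\le(1-\varepsilon)n$. Fix $X$ with $|\Omega_{ij}|\le\nu$ for all $i\ne j$, and let $A$ have i.i.d. centered Gaussian entries. With probability at least $1-Ce^{-cn}$, for every $\tau_0\ge\|Y\|_F^2/(n\|A\|^2)$, the iteration (3) started at $\gamma=\tau_0\mathbf 1$ satisfies*
$$\|\hat X^{(t)}-X\|_F^2\le Cn\tau_0e^{-ct}\qquad\text{for all }t\ge0 .$$

For independent Gaussian sources with arbitrary powers, $\Pr(|\Omega_{ij}|>\nu)\le2e^{-N\nu^2/2}$. The hypothesis on $X$ therefore holds with probability at least $1-1/k$ once $N\ge6\nu^{-2}\log k$.

### A. Key Observation

Write $p_i=1/\gamma_i$ and $P=\Gamma^{-1}$. Let the columns of $H$ be an orthonormal basis of $\ker A$. The posterior covariance is
$$V=V(A,p)=\Gamma-\Gamma A^T\Sigma^{-1}A\Gamma=H(H^TPH)^{-1}H^T .$$
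The last expression defines $V$ even if some $p_i$ vanish, provided $H^TPH$ is invertible. We have $V_{ii}=\gamma_i(1-\ell_i)$ and $\hat X=X-VPX$.

Let $U=\sum_i\beta_ip_i$ be the energy of the true signal under the current prior. Since $0\preceq V\preceq\Gamma$,
$$\|\hat X-X\|_F^2\le\|V\|\,U.\tag{7}$$
Assume $\ell_i<1$ for all $i$. Define vectors $z,e\in\mathbb R^S$ and a number $\Delta$ by
$$z_i=\sqrt{\beta_ip_i},\qquad e=-P_S^{1/2}\big(V_{SS}\circ(\Omega-I)\big)P_S^{1/2}z,\qquad \Delta=|z^Te|+\sum_{i\in S}\frac{e_i^2}{1-\ell_i}.$$
Orthogonal rows give $\Delta=0$. A superscript $+$ denotes the value after one step of (3).

**Lemma 3.2.** *We have $\big|T-\sum_{i\in S}\ell_iz_i^2\big|\le\Delta$ and $U^+\le U-T+k+\Delta$.*

*Proof.* The formula $\hat X=X-VPX$ gives
$$\sqrt{p_i}\,\langle\theta_i,\hat{\mathbf x}^i\rangle=\ell_iz_i+e_i\qquad(i\in S).$$
Hence $T=\operatorname{Tr}(X^TP\hat X)=\sum_{i\in S}\ell_iz_i^2+z^Te$, which proves the first claim.

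It also follows that $\gamma_i^+/\gamma_i\ge(\ell_iz_i+e_i)^2+1-\ell_i$. Write $z_i$ as the sum of $\ell_iz_i+e_i$ and $(1-\ell_i)z_i-e_i$. The Cauchy–Schwarz inequality yields
$$\beta_ip_i^+=\frac{z_i^2}{\gamma_i^+/\gamma_i}\le1+\frac{((1-\ell_i)z_i-e_i)^2}{1-\ell_i}.$$
Summing over $S$ gives $U^+\le k+U-T-z^Te+\sum_{i\in S} e_i^2/(1-\ell_i)$. ∎

We will control $\Delta$ only on a region of well-behaved weights. The main task is to show that EM never leaves that region.

### B. A Deterministic Criterion

For $\alpha\in(0,1)$, put
$$C_0=\frac2{\alpha^2},\qquad C_1=\frac{4C_0}\alpha,\qquad \xi=\frac{\alpha}{4C_0\exp(1+C_0)},\qquad q=\lceil m-\xi n\rceil .$$
For $\kappa\ge1$, let $\mathcal A(\alpha,\kappa)$ be the set of matrices with $\|A\|\le1$ and
$$A_I^TA_I\succeq\kappa^{-1}I\ \text{ if } |I|\le q,\qquad A_IA_I^T\succeq\alpha I\ \text{ if } |I|\ge(1-\alpha)n.\tag{8}$$
If $v\in\ker A$ and $|I|\le q$, then $\|v_I\|^2\le\kappa\|A_{I^c}v_{I^c}\|^2\le\kappa\|v_{I^c}\|^2$. Consequently,
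$$p_i\ge b\ \text{ for all but at most } q\text{ indices}\quad\Longrightarrow\quad\|V(A,p)\|\le(1+\kappa)/b.\tag{9}$$
Let $\mathcal P_b$ be the set of $p\in[0,C_1]^n$ that satisfy the hypothesis of (9).

**Proposition 3.3.** *There are $b,\eta,C>0$, depending only on $\alpha$ and $\kappa$, such that the following holds. Suppose $n\ge2/\alpha$, $m-k\ge\alpha n$, $A\in\mathcal A(\alpha,\kappa)$, and*
$$\|V(A,p)_{SS}\circ(\Omega-I)\|\le\eta\qquad\text{for all }p\in\mathcal P_b.\tag{10}$$
*Then, with the initialization of Theorem 3.1, $\|\hat X^{(t)}-X\|_F^2\le Cn\tau_0e^{-\alpha t/4}$.*

*Proof.* We attach a reference level $\tau$ to each iterate. It starts at $\tau_0$ and is updated by
$$\tau^+=\min\Big\{e^{-\alpha/4}\tau,\ n\Big/\sum_ip_i^+\Big\}.$$
Our Lyapunov function is
$$D(\gamma,\tau)=\sum_{i=1}^nd\big((\beta_i+\tau)p_i\big).$$
It is twice the Kullback–Leibler divergence between the centered Gaussian priors with variances $\beta+\tau\mathbf 1$ and $\gamma$.

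*Step 1: no weight becomes too small.* By construction, $\tau\sum_ip_i\le n$. So fewer than $\alpha n/2$ indices have $\gamma_j<\alpha\tau/2$. Let $\Sigma_{-i}=\Sigma-\gamma_i\mathbf a_i\mathbf a_i^T$. By (8), $\Sigma_{-i}\succeq(\tau/C_0)I$. The Sherman–Morrison formula then gives $\ell_i<1$ and
$$p_i^+\le V_{ii}^{-1}=p_i+\mathbf a_i^T\Sigma_{-i}^{-1}\mathbf a_i\le p_i+C_0/\tau.\tag{11}$$
Since $e^{-\alpha/4}(C_1+C_0)\le C_1$, induction shows that $\tau p_i\le C_1$ at every iteration.

*Step 2: one step of the Lyapunov function.* We claim that there is $C_4=C_4(\alpha,\kappa)$ such that
$$\Delta\le\alpha n/4\quad\Longrightarrow\quad D(\gamma^+,\tau^+)\le\max\{D(\gamma,\tau),\,C_4n\}.\tag{12}$$

The derivative of $D(\gamma^+,\tau)$ in $\log\tau$ is $\tau\sum_ip_i^+-\sum_i\tau/(\beta_i+\tau)$. It is always at least $-n$, and it is nonnegative when $\tau\ge n/\sum_ip_i^+$. Therefore
$$D(\gamma^+,\tau^+)\le D(\gamma^+,\tau)+\alpha n/4.\tag{13}$$
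Put $s_i=\gamma_i^+/\gamma_i$. By (3), $\sum_is_i=n-m+T$, so
$$D(\gamma^+,\tau)-D(\gamma,\tau)=U^+-U+T-m+\sum_i\big[\tau(p_i^+-p_i)-d(s_i)\big].$$
Denote the last sum by $\Xi$. Lemma 3.2, (13) and $m-k\ge\alpha n$ give
$$D(\gamma^+,\tau^+)-D(\gamma,\tau)\le\Xi-\alpha n/2.\tag{14}$$
Let $\mu$ be the $q$-th largest entry of $\gamma$. Put $C_2=4\kappa\exp(1+C_0)/\alpha$, and let $C_3>1$ solve $d(C_3)=C_0$. There are three cases.

*Case 1: $\mu\ge C_2\tau$.* If $s_i\le\exp(-1-C_0)$, then $d(s_i)\ge C_0$, and the $i$-th term of $\Xi$ is nonpositive by (11). For the other terms, $1-s_i\le\ell_i$ gives $p_i^+-p_i\le h_i/s_i$. Hence
$$\Xi\le \exp(1+C_0)\,\tau\sum_ih_i\le \exp(1+C_0)\,\tau\operatorname{Tr}\Sigma^{-1}.$$
By (8), at least $q$ eigenvalues of $\Sigma$ are at least $\mu/\kappa$. At most $\xi n$ eigenvalues remain, and each is at least $\tau/C_0$. Thus
$$\Xi\le \exp(1+C_0)(\kappa/C_2+\xi C_0)n=\alpha n/2,$$
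and $D$ does not increase.

*Case 2: $T\ge C_3n$.* Jensen's inequality gives $\sum_id(s_i)\ge C_0n$. By (11), $\Xi\le0$, and again $D$ does not increase.

*Case 3: $\mu<C_2\tau$ and $T<C_3n$.* By (9), $\|V\|\le(1+\kappa)C_2\tau$. Apply (6) to the set consisting of $i$ and the indices of the $q-1$ largest weights. This gives $h_i\ge1/(\gamma_i+\kappa\mu)$, and so $\ell_i\ge1/(1+\kappa C_1C_2)$. Lemma 3.2 now yields
$$U\le(1+\kappa C_1C_2)(C_3+1)n,\qquad U^+\le U+2n .$$
We have $d(u)\le u+1/u$ and $\gamma_i^+\le2\beta_i+2\|\hat{\mathbf x}^i-\mathbf x^i\|^2+V_{ii}$. Together with (7) and (11), these give
$$D(\gamma^+,\tau)\le U^++(3+C_0)n+(2U+n)\|V\|/\tau .$$
The right side is at most $n$ times a constant depending on $\alpha$ and $\kappa$. With (13), this proves (12).

*Step 3: closing the induction.* Set
$$C_*=\max\{C_4,\kappa\},\qquad b=\exp(-1-2C_*/\alpha),\qquad \eta=\frac{\alpha}{24C_1(C_*+1)} .$$
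We show that $D\le C_*n$ at every iteration. Initially,
$$D\le\|X\|_F^2/\tau_0\le\kappa\|Y\|_F^2/\tau_0\le\kappa n .$$

Suppose $D\le C_*n$. Since $d(u)\ge u/2-1$, we have $U\le2(C_*+1)n$. Each $i\notin S$ with $\tau p_i<b$ contributes more than $2C_*/\alpha$ to $D$, so there are at most $\alpha n/2$ such indices. As $k+\alpha n/2\le q$, it follows that $\tau p\in\mathcal P_b$.

By homogeneity, (10) gives $\|V_{SS}\circ(\Omega-I)\|\le\eta\tau$. Step 1 gives $p_i\le C_1/\tau$ and $1-\ell_i=p_iV_{ii}\ge p_i\tau/(2C_1)$. Therefore
$$\Delta\le(\eta C_1+2\eta^2C_1^2)U\le3\eta C_1U\le\alpha n/4,$$
and (12) completes the induction.

Finally, (7) and (9) bound the squared error by $2(1+\kappa)(C_*+1)n\tau/b$. After $t$ steps, $\tau\le\tau_0e^{-\alpha t/4}$. ∎

### C. Gaussian Sensing Matrices

**Lemma 3.4.** *Given $\alpha,\kappa,b,\eta$, there is $\nu>0$ with the following property. Fix $\Omega$ with $|\Omega_{ij}|\le\nu$ for $i\neq j$, and let $A$ have i.i.d. $\mathcal N(0,1/(9n))$ entries. The probability that $A\in\mathcal A(\alpha,\kappa)$ and (10) fails is at most $2e^{-n}$.*

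*Proof.* Write $\mathcal A=\mathcal A(\alpha,\kappa)$. For $A\in\mathcal A$ and $p\in\mathcal P_b$, the identities $AV=0$ and $H^T(I-PV)=0$ show that
$$\begin{pmatrix}P&A^T\\A&0\end{pmatrix}^{-1}=\begin{pmatrix}V&(I-VP)A^\dagger\\ (A^\dagger)^T(I-PV)&-(A^\dagger)^T(P-PVP)A^\dagger\end{pmatrix}.$$
By (8) and (9), this inverse has norm at most some $K=K(\alpha,\kappa,b)$. The resolvent identity gives, on $\mathcal A\times\mathcal P_b$,
$$\|V(A,p)-V(A',p)\|_F\le2K^2\|A-A'\|_F,\qquad\|V(A,p)-V(A,p')\|\le K^2\|p-p'\|_\infty.\tag{15}$$

Fix $p$ and a unit vector $v\in\mathbb R^S$, and let
$$f(A)=v^T\big(V(A,p)_{SS}\circ(\Omega-I)\big)v=\big\langle V(A,p)_{SS},\ (vv^T)\circ(\Omega-I)\big\rangle .$$
The second matrix in this inner product has Frobenius norm at most $\nu$. So $f$ is $2K^2\nu$-Lipschitz on $\mathcal A$. Extend it to all matrices with the same Lipschitz constant.

For a diagonal sign matrix $J$, we have $\mathcal AJ=\mathcal A$ and $V(AJ,p)=JV(A,p)J$. Since $\Omega-I$ has zero diagonal, the average of $f(AJ)$ over $J$ vanishes on $\mathcal A$. Hence the function $f(A)-\mathbb E_Jf(AJ)$ agrees with $f$ on $\mathcal A$. It is $4K^2\nu$-Lipschitz and has Gaussian mean zero. By Gaussian concentration,
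$$\Pr\big(A\in\mathcal A,\ |f(A)|>\eta/4\big)\le2\exp\!\big(-c_0\eta^2n/(K^4\nu^2)\big)$$
with an absolute constant $c_0>0$.

Take a $1/4$-net of unit vectors $v$, and an $\eta/(4K^2)$-net of $\mathcal P_b$ in the maximum norm. The number of pairs is at most $e^{C'n}$, where $C'$ does not depend on $\nu$. For small $\nu$, the union bound is at most $2e^{-n}$. Outside this event, the norm in (10) is at most $\eta/2$ at every net point $p$. By (1) and (15), it is at most $\eta$ on all of $\mathcal P_b$. ∎

*Proof of Theorem 3.1.* The iteration is unchanged when $A$ and $Y$ are scaled together. We may therefore take the variance to be $1/(9n)$, so that $\|A\|\le1$ with probability at least $1-e^{-n/2}$. We may also assume that $n$ is large, by increasing $C$.

A standard Gaussian $u\times v$ matrix with $u\ge v\ge2$ satisfies [16, Prop. A.3]
$$\Pr\Big(\sigma_{\min}\le\frac{u-v+1}{e\,t\sqrt u}\Big)\le t^{-(u-v+1)}\qquad(t\ge1).\tag{16}$$
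Apply this with $t=e^{4/\varepsilon}$ to all column sets of size at least $(1-\varepsilon/2)n$. A union bound gives the second condition of (8) for some $\alpha=\alpha(\varepsilon)\le\varepsilon/2$. This fixes $\xi$ and $q$.

Next apply (16) with $t=e^{2/\xi}$ to all column sets of size $q$. This gives the first condition of (8) for some $\kappa=\kappa(\varepsilon)$. Each union bound is at most $2^ne^{-2n}$. Lemma 3.4 and Proposition 3.3 complete the proof. ∎

### D. Badly Conditioned Signals

The experiments in [12] show that M-SBL deteriorates when $X$ is badly conditioned. In the noiseless case, running it on the signal subspace removes the singular values of $X$ from the guarantee.

**Corollary 3.5.** *Take $A,m,n,k$ as in Theorem 3.1, with a possibly smaller $\nu(\varepsilon)$. Fix $X$ of rank $r\le\nu m$. Suppose its range has an orthonormal basis $X_0$ whose nonzero rows have pairwise correlations at most $\nu$ in absolute value. Run (3), initialized as in Theorem 3.1, on an orthonormal basis $Y_0$ of the range of $Y$. Then $\hat X^{(t)}Y_0^TY\to X$ linearly, with probability at least $1-Ce^{-cn}$.*

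*Proof.* We have $Y_0=AX_0WO$, where $O$ is orthogonal and $W=(X_0^TA^TAX_0)^{-1/2}$. The matrix $AX_0$ is Gaussian of size $m\times r$. So a scalar multiple of $W$ is within $O(\sqrt\nu)$ of $I$, with probability at least $1-2e^{-\nu m/2}$.

Each row direction of $X_0W$ is then within $O(\sqrt\nu)$ of the corresponding direction of $X_0$. By (1) and (9), this changes the left side of (10) by $O(\sqrt\nu(1+\kappa)/b)$. Apply Lemma 3.4 to $X_0$ with $\eta/2$ in place of $\eta$. For small $\nu$, Proposition 3.3 gives $\hat X^{(t)}\to X_0WO$.

The matrix $X_0WOY_0^TY$ is supported on $S$ and is mapped to $Y$ by $A$. It therefore equals $X$. ∎

In the signal model of [12], $X_0^S$ is a uniformly random orthonormal frame. The hypothesis then holds with high probability for $C\log k\le r\le ck$, whatever the condition number of $X$.

## IV. A Gap in the Rank Proxy

We now allow noise, take $\lambda>0$, and let $A$ be deterministic. Assume, for an integer $q\ge k$, that
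$$\kappa^{-1}\|v\|^2\le\|Av\|^2\le\|v\|^2\qquad\text{whenever }\|v\|_0\le q.\tag{17}$$
After rescaling, this is the condition $\delta^L_q<1$ used in [12], with $\kappa=(1+\delta_q^R)/(1-\delta_q^L)$.

Fix $\varepsilon\in(0,1)$. Call $(\gamma,\lambda)$ *admissible* if
$$\|Z^T\mathbf a_i\|^2\le(1+\varepsilon/4)h_i\qquad\text{for all }i.$$
Stationary points of M-SBL are admissible by (4). So are those of the subspace-penalized cost $T+\log\det(Q^T\Sigma Q)$, where $Q$ is an orthonormal basis of the noise subspace. The reason is that $Q(Q^T\Sigma Q)^{-1}Q^T\preceq\Sigma^{-1}$.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds with $\Lambda=(2\kappa/\varepsilon)^c$. Let $A$ satisfy (17), and fix $S$. Let the $\theta_i$ be independent and uniform on the unit sphere of $\mathbb R^N$, with*
$$N\ge\Lambda\log(en/q).$$
*With probability at least $1-e^{-q}$, the following holds for all row norms and all $E$. Every admissible $(\gamma,\lambda)$ with $\lambda\ge\Lambda\|E\|_F^2/q$ and $R\le(1-\varepsilon)q$ satisfies*
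$$T\le k+\varepsilon q/2,\qquad\|\hat X-X\|_F^2\le\Lambda\lambda q.\tag{18}$$
*In particular, by (5), no stationary point of M-SBL at such a $\lambda$ has*
$$k+\varepsilon q/2<R\le(1-\varepsilon)q .$$

For Gaussian matrices with $m$ proportional to $n$, (16) allows $q=\lceil(1-\varepsilon)m\rceil$ with constant $\kappa$. A constant number of snapshots then confines all spurious stationary points to $R>(1-2\varepsilon)m$.

### A. Models of Small Rank

Put $L=4\kappa/\varepsilon$ and $K=\kappa(1+L)\ge5$. Define
$$J=\{i:\gamma_i>L\lambda\},\qquad B=\Sigma-A_J\Gamma_JA_J^T,\qquad G=\Big(\frac{\mathbf a_i^T\Sigma^{-1}\mathbf a_j}{\sqrt{h_ih_j}}\Big)_{i,j\in S}.$$

**Lemma 4.2.** *If $R\le(1-\varepsilon)q$, then:*

1. *$t:=q-|J|\ge3\varepsilon q/4$, $\ \sum_{i\notin J}\gamma_i\le L\lambda q$, and $\lambda I\preceq B\preceq(1+L)\lambda I$.*
2. *$K^{-1}\le h_i(\gamma_i+\lambda)\le1$ for all $i$.*
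3. *$\|G\|\le K$, and $G_{II}\succeq K^{-1}I$ for every $I\subset S$ with $|I|\le t$.*

*Proof.* The function $R=m-\lambda\operatorname{Tr}\Sigma^{-1}$ is concave and nondecreasing in $\gamma$. If $|I|\le q$, its value at $L\lambda\mathbf 1_I$ is at least $|I|/(1+\varepsilon/4)$, by (17).

Let $u_i=\min\{\gamma_i/(L\lambda),1\}$. Every vector in $[0,1]^n$ with sum at most $q$ is a convex combination of indicators $\mathbf 1_I$ with $|I|\le q$. Scaling $u$ down if necessary, we obtain
$$\min\Big\{\sum_iu_i,\ q\Big\}\le(1+\varepsilon/4)R\le(1-3\varepsilon/4)q .$$
This bounds both $|J|$ and $\sum_{i\notin J}\gamma_i$. The same convex combination shows that $\|\sum_iu_i\mathbf a_i\mathbf a_i^T\|\le1$. This proves 1.

For $|I|\le t$, apply (6) to $I\cup J$ with $\mu=(1+L)\lambda$. It gives $A_I^T\Sigma^{-1}A_I\succeq(\Gamma_I+K\lambda I)^{-1}$. For $|I|\le q$, the reversed form of (6) gives $A_I^T\Sigma^{-1}A_I\preceq(\Gamma_I+\lambda I)^{-1}$. Since $t\ge1$, these two bounds imply 2 and 3. ∎

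### B. Uniform Decorrelation

We use the following sparsification theorem from [17], which extends [18]. Suppose $\|\sum_iv_iv_i^T\|\le1$ and $\sum_i\|v_i\|^2\le q$. Then, for every $\omega\in(0,1)$, there are weights $w_i\ge0$, of which $O(q/\omega^2)$ are nonzero, with
$$\Big\|\sum_i(w_i-1)v_iv_i^T\Big\|\le\omega .$$

**Lemma 4.3.** *Let $\eta=\varepsilon/(100K)$. Under the assumptions of Theorem 4.1, with probability at least $1-e^{-q}$, every $(\gamma,\lambda)$ with $R\le(1-\varepsilon)q$ satisfies*
$$\|(G\circ\Omega-I)v\|\le\eta\sqrt q\,\|v\|_\infty\qquad\text{for all }v\in\mathbb R^S.\tag{19}$$

*Proof.* Both $G$ and $R$ are invariant under joint scaling of $(\gamma,\lambda)$, so take $\lambda=1$.

*A bounded parametrization.* Consider
$$\mathcal M=\begin{pmatrix}B&A_J\\A_J^T&-\Gamma_J^{-1}\end{pmatrix},\qquad\mathcal M^{-1}=\begin{pmatrix}\Sigma^{-1}&\Sigma^{-1}A_J\Gamma_J\\\Gamma_JA_J^T\Sigma^{-1}&\Gamma_JA_J^T\Sigma^{-1}A_J\Gamma_J-\Gamma_J\end{pmatrix}.$$
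The two right-hand blocks of the inverse also equal $B^{-1}A_JV_0$ and $-V_0$, where $V_0=(\Gamma_J^{-1}+A_J^TB^{-1}A_J)^{-1}$. By Lemma 4.2, $\|V_0\|\le K$. Hence $\|\mathcal M^{-1}\|\le2K$.

Let $F$ have one column for each $i\in S$. This column is $(\mathbf a_i,0)$ if $i\notin J$, and the coordinate vector $(0,\mathbf e_i)$ if $i\in J$. Then $\|F\|\le1$, so $W=F^T\mathcal M^{-1}F$ has norm at most $2K$.

For $i\ne j$ we have $G_{ij}=b_ib_jW_{ij}$. Here $b_i=h_i^{-1/2}$ for $i\notin J$, and $b_i=\gamma_i^{-1}h_i^{-1/2}$ for $i\in J$. Lemma 4.2 gives $b_i\le K$. It therefore suffices to prove
$$\|(W\circ(\Omega-I))v\|\le\eta K^{-2}\sqrt q\,\|v\|_\infty.\tag{20}$$

*A net.* Let $\omega\in(0,1)$. There are at most $(en/q)^q$ choices of $J$. For each, at most $(2/\omega)^q$ grid points approximate $\Gamma_J^{-1}$ to within $\omega$.

By Lemma 4.2, the sparsification theorem applies to $(B-I)/L$. It approximates this matrix to within $\omega$ by a sum $\sum_{i\in I}\tilde u_i\mathbf a_i\mathbf a_i^T$ with $|I|=O(q/\omega^2)$. This sum has norm at most $2$, so $0\le\tilde u_i\le2\kappa$. By (17), $\|A_I\|^2=O(\omega^{-2})$. Rounding the $\tilde u_i$ to multiples of $\omega^3$ therefore costs only $O(\omega)$.

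These choices divide the parameters into at most
$$\exp\big((2\kappa/\omega)^{O(1)}q\log(en/q)\big)$$
classes. Within a class, $\mathcal M$ varies by $O(L\omega)$, so $W$ varies by $O(K^2L\omega)$. Choose $\omega=(\varepsilon/2\kappa)^{O(1)}$ so that this variation is at most $\eta/(4K^2)$. Fix one representative $W$ in each class. None of these choices depends on $\Theta$.

*Concentration.* Fix a representative and a partition $S=S_1\cup S_2$. Fix a unit vector $x$ supported on $S_1$ and a sign vector $y$ supported on $S_2$. Conditionally on $(\theta_i)_{i\in S_1}$,
$$x^T(W\circ\Omega)y=\sum_{j\in S_2}\langle\theta_j,g_j\rangle,\qquad g_j=y_j\sum_{i\in S_1}W_{ji}x_i\theta_i .$$
Here $\sum_j\|g_j\|^2\le\|W\|^2\|\operatorname{diag}(x)\Theta\|_F^2\le4K^2$. Also $\mathbb E\exp\langle\theta_j,g\rangle\le\exp(\|g\|^2/2N)$. With $a=\eta/(16K^2)$, we get
$$\Pr\big(x^T(W\circ\Omega)y>a\sqrt q\big)\le\exp\big(-Na^2q/(8K^2)\big).$$

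Let $x$ range over a $1/2$-net of the sphere. There are at most $7^k$ choices of the partition, $x$ and $y$. For a sufficiently large absolute $c$, the union bound over these choices and all representatives is at most $e^{-q}$. Outside this event, every representative satisfies
$$x^T(W\circ\Omega)y\le2a\sqrt q\,\|x\|\,\|y\|_\infty$$
for all $x,y$ with disjoint supports.

We finish with the standard decoupling argument. A uniformly random partition puts a given ordered pair $i\neq j$ in $S_1\times S_2$ with probability $1/4$. Averaging gives $\|(W\circ(\Omega-I))v\|\le8a\sqrt q\|v\|_\infty$ for every representative. This is half of the bound (20). By (1) and $k\le q$, moving within a class adds at most the other half. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3. Put
$$M=G\circ\Omega,\qquad z_i=\sqrt{\beta_ih_i},\qquad T_0=z^TMz=\|\Sigma^{-1/2}AX\|_F^2 .$$
Split $z=z'+z''$, where $z'$ keeps the $\min\{t,k\}$ largest entries. Then $\|z''\|_\infty\le\|z\|/\sqrt t$. Lemma 4.2 and the Schur product theorem give $z'^TMz'\ge\|z'\|^2/K$. By (19),
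$$T_0=z'^TMz'+\|z''\|^2+(2z'+z'')^T(M-I)z''\ge\Big(\frac1K-2\eta\sqrt{\frac qt}\Big)\|z\|^2\ge\frac{\|z\|^2}{2K}.\tag{21}$$

For $i\in S$, write
$$h_i^{-1/2}\langle\theta_i,Z^T\mathbf a_i\rangle=(Mz)_i+f_i,$$
where $f$ is the contribution of $E$. Since $\|G\|\le K$, we have $\|f\|^2\le K\|E\|_F^2/\lambda\le\eta^2q$ for large $c$.

Put $\sigma=\sqrt{1+\varepsilon/4}$. Admissibility gives $(Mz)_i+f_i\le\sigma$. Sum these inequalities first with weights $z_i$, and then with unit weights. Using (19) with $v=\mathbf 1$ in the second sum, we obtain
$$T_0\le\sigma\mathbf 1^Tz+\eta\sqrt q\|z\|,\qquad\mathbf 1^Tz\le\sigma k+\eta q+\eta\sqrt q\|z\| .$$
Together with (21), these give
$$T_0\le k+\frac{\varepsilon q}4+2\eta q+3\eta\sqrt{2KqT_0}\le k+\frac{\varepsilon q}4+2\eta q+\frac{\varepsilon(q+T_0)}{100}.$$
It follows first that $T_0\le2q$, and then that $T_0\le k+\varepsilon q/3$. Since $\sqrt T\le\sqrt{T_0}+\eta\sqrt q$, we get $T\le k+\varepsilon q/2$.

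It remains to bound the error. Outside $J$, Lemma 4.2 and (21) give
$$\|X^{J^c}\|_F^2\le K(1+L)\lambda\|z\|^2\le4K^3\lambda q,\qquad\|\hat X^{J^c}\|_F^2\le L\lambda T .$$
On $J$, the identity $Y=\Sigma Z=A_J\hat X^J+BZ$ gives
$$A_J(\hat X^J-X^J)=A_{S\setminus J}X^{S\setminus J}+E-BZ .$$
Here $\|BZ\|_F^2\le\|B\|\operatorname{Tr}(Z^TBZ)\le(1+L)\lambda T$. Applying (17) to $A_J$ and $A_{S\setminus J}$ proves (18). ∎

### C. Alternating Minimization Algorithm

One extra term in the cost keeps the stationary points on the correct side of the gap. Let $k'=(1-2\varepsilon)q$, choose $\lambda_0>0$, and consider
$$\Phi(\gamma,\lambda)=\mathcal L-(m-k')\log\lambda=T+\log\det(\Sigma/\lambda)+k'\log\lambda$$
on the domain $\gamma\ge0$, $\lambda\ge\lambda_0$. Start from $\gamma=0$ and $\lambda=\lambda_{\rm in}:=\max\{\lambda_0,\|Y\|_F^2/k'\}$. Each round has two steps.

*1) Minimization with respect to $\gamma$.* With the current $h_i$ held fixed, find a minimizer $\gamma^+\ge0$ of $T(\gamma',\lambda)+\sum_ih_i\gamma_i'$. Equivalently, solve the convex problem
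$$\min_{X'}\ \lambda^{-1}\|Y-AX'\|_F^2+2\sum_i\sqrt{h_i}\,\|\mathbf x'^i\|$$
and set $\gamma_i^+=\|\mathbf x'^i\|/\sqrt{h_i}$.

*2) Minimization with respect to the scale.* Multiply $(\gamma^+,\lambda)$ by $\max\{T(\gamma^+,\lambda)/k',\ \lambda_0/\lambda\}$.

Stop after the first round that lowers $\Phi$ by at most $\varepsilon^2/100$, and return $\hat X$.

**Theorem 4.4.** *Under the assumptions and on the event of Theorem 4.1, suppose that $k\le(1-3\varepsilon)q$ and $\lambda_0\ge\Lambda\|E\|_F^2/q$.*

*(a) Every stationary point of $\Phi$ has $\lambda=\lambda_0$ and $\|\hat X-X\|_F^2\le\Lambda\lambda_0q$.*

*(b) The algorithm stops within $1+100\varepsilon^{-2}q\,(1+\log(\lambda_{\rm in}/\lambda_0))$ rounds. Its output satisfies $\|\hat X-X\|_F^2\le2\Lambda\lambda_0q$.*

*Proof.* Scaling $(\gamma,\lambda)$ by $s$ leaves $\hat X$ unchanged, and it changes $\Phi$ by
$$T(1/s-1)+k'\log s.\tag{22}$$

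(a) A stationary point satisfies (4). By (22), it also satisfies $T\le k'$, with equality if $\lambda>\lambda_0$. Then (5) gives $R\le k'$, so (18) applies. Since $k+\varepsilon q/2<k'$, we must have $\lambda=\lambda_0$.

(b) Let $\omega_j$ be the eigenvalues of $\Sigma^{-1}\Sigma^+$ after step 1. We have
$$\log\det\Sigma^+-\log\det\Sigma=\sum_ih_i(\gamma_i^+-\gamma_i)-\sum_jd(\omega_j).$$
So step 1 lowers $\Phi$ by at least $\sum_jd(\omega_j)$. Step 2 minimizes (22) over the permitted $s$. Initially $\Phi\le k'(1+\log\lambda_{\rm in})$, and always $\Phi\ge k'\log\lambda_0$. This bounds the number of rounds.

In the last round, $d(\omega_j)\le\varepsilon^2/100$ for every $j$. Each $\omega_j$, and hence each ratio $h_i/h_i^+$, lies between $(1+\varepsilon/4)^{-1}$ and $1+\varepsilon/4$. Optimality in step 1 gives $\|(Z^+)^T\mathbf a_i\|^2\le h_i$, with equality on the support of $\gamma^+$. Thus $(\gamma^+,\lambda)$ is admissible, and $R^+\le(1+\varepsilon/4)T^+$.

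If $T^+>k'$, step 2 lowers $\Phi$ by $k'd(T^+/k')$. As $k'\ge1$, the stopping rule forces $T^+\le(1+\varepsilon/4)k'$. Therefore $R^+\le(1-\varepsilon)q$, and (18) applies. In particular, $T^+\le(1-\varepsilon/2)k'$.

If $\lambda\ge2\lambda_0$, the choice $s=1-\varepsilon/2$ would be permitted. It would lower $\Phi$ by at least $k'd(s)\ge\varepsilon^2/8$, contrary to the stopping rule. Hence $\lambda<2\lambda_0$, and (18) gives the error bound. ∎

If $E\ne0$, the choice $\lambda_0=\Lambda\|E\|_F^2/q$ gives $\|\hat X-X\|_F\le\sqrt2\,\Lambda\|E\|_F$. If $E=0$, then $\lambda_0$ can be arbitrarily small.

## V. Comparison with the Mixed Norm Approach

The region in Theorem 3.1 contains points that mixed norm minimization cannot reach with any number of snapshots. The analogous saturation for block sparsity is described in [8]. We include a short proof for the MMV model.

**Proposition 5.1.** *Let $A$ be i.i.d. Gaussian. Let $m/n\to\delta>0$ and $k/m\to\rho\in(0,1)$, where $\delta(1+\rho)<1$ and*
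$$\rho\Big(1-\sqrt{\delta/(1-\rho\delta)}\Big)^2>1-\rho .$$
*For any sequence of fixed signals, with any $N$, the probability that $X$ minimizes $\sum_i\|\mathbf x'^i\|$ subject to $AX'=AX$ tends to zero.*

*Proof.* Take the entries of $A$ to have unit variance. If $X$ is a minimizer, there is a dual matrix $Z$ with $A_S^TZ=\Theta$ and $\|Z^T\mathbf a_j\|\le1$ for all $j$. Then
$$n-k\ge\|A_{S^c}^TZ\|_F^2\ge\sigma_{\min}^2(A_{S^c})\operatorname{Tr}\big(\Omega(A_S^TA_S)^{-1}\big).$$
For each fixed unit vector $u$, the reciprocal of $u^T(A_S^TA_S)^{-1}u$ is $\chi^2_{m-k+1}$. Diagonalize $\Omega$, whose trace is $k$. The inequalities of Jensen and Chebyshev show that the trace above is at least $(1-o(1))k/(m-k)$ in probability. Also $\sigma_{\min}(A_{S^c})\ge(1-o(1))(\sqrt{n-k}-\sqrt m)$ in probability. Substituting these bounds contradicts the hypothesis. ∎

For example, the mixed norm fails at $(\delta,\rho)=(0.1,0.7)$, where Theorem 3.1 applies. For small $\delta$, the same separation holds at any fixed $\rho\in(1/2,1)$.

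## VI. Conclusion

M-SBL needs neither orthogonal rows nor full rank. For Gaussian matrices of proportional size, a dimension-free bound on pairwise source correlations makes noiseless EM converge to the true signal at any fixed ratio $k/m<1$. For isotropic random row directions and any matrix with a finite restricted condition number, the rank proxy separates accurate stationary points from spurious ones, and this separation gives an efficient, stable algorithm.

We leave two questions open. The first is whether EM reaches $m=k+1$ with polylogarithmically many snapshots. The second is whether the snapshot count in Theorem 4.1 can depend only logarithmically on $\kappa$.
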